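# THE EFFECTIVE SIZE OF A DEPENDENT PANEL: THE LOVÁSZ NUMBER SETS THE RESOLUTION OF NOISY VALIDATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding readers need not reveal the better predictor when some readers share errors. We determine how much it can help. Readers measure a positive target with conditionally centered log errors that have a small bound $b$, known variances and constant conditional exponential means. A declared graph marks the pairs that may be correlated; all other pairs are conditionally uncorrelated. For variances equal to a fixed fraction of $b^2$, the squared-loss risk gap that the complete observation law can always resolve has order $b^3/\vartheta$, where $\vartheta$ is the graph's Lovász number. A third-moment cap $\kappa$ changes this to $\min\{b^3/\vartheta,\ \kappa+b^4/\sqrt\vartheta\}$. The constants depend on neither the graph nor its size, and unequal variances lead to the weighted Lovász number. For errors independent of the target and input, the second-order characterization becomes exact in the small-variance limit: five readers on a cycle are worth $\sqrt5$ readers. Discarding correlated readers can cost a factor $J^{1-o(1)}$ in a panel of size $J$. Finally, the graph cannot be replaced by an estimated covariance matrix. If only $\vartheta\ge k$ is promised and $J\ge2k$, the floor rises to order $\min\{b^2/k,\ b^3/\sqrt k\}$.

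## 1 INTRODUCTION

A validation panel is rarely assembled from unrelated parts. Two annotators had the same teacher, two assays use the same reagent, or two automated judges descend from one model. An analyst may be able to defend zero error correlation for some pairs while knowing nothing about the rest. Whether to keep, enlarge or prune such a panel depends on which model comparisons it can settle.

Anonymous (2027) shows that even a pairwise uncorrelated panel leaves some comparisons unsettled. With log errors bounded by $b$, two worlds can have the same observation law and opposite winners, at a risk gap of order $b^3$. Third-order information can lower this floor to $b^4$. That theorem takes a fixed number $J\ge3$ of equally precise readers, with every pair uncorrelated. Its upper bounds do not improve with $J$, while its constructions give gaps of order $b^3/J^3$ and $b^4/J^4$.

We find the frontier for every pattern of permitted correlation. **The floor:** one semidefinite program gives an effective variance $\sigma^2$, the reciprocal of a weighted Lovász number. The second-order floor is $\Theta(b\sigma^2)$, and both third-order interfaces also have matching bounds. **Its attainment:** the same program yields a corrected label whose bias has the optimal second-order size. **The value of the graph:** knowing which pairs are conditionally uncorrelated can improve the floor by an unbounded factor, although all marginal covariances are already identified.

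**What is taken from earlier work?** The measurement model, decision criteria, sampling lower bound and device of exchanging a target component with an error component come from Anonymous (2027). Reading $\sigma^2$ as the largest variance of a shared component restates the orthonormal representations of Lovász (1979). By itself, this gives an averaged reading a bias of $O(\sigma^2)$, without the additional factor $b$ or an impossibility result. Our rounding lemma adapts the sine correction of Krivine (1979); related rounding connects theta to cuts in Šámal (2015) and Balla et al. (2024). Janson (2004) uses dependency graphs for concentration, and Capitao-Miniconi et al. (2025) identify latent laws from repeated measurements, both under independence assumptions. Duan & Winter (2014) give theta an operational meaning in communication. Closest in motivation, Kohli (2026) summarizes a panel of judges by an effective size computed from error correlations. Theorem 3 shows the limit of such summaries in our model.

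## 2 READERS, GRAPHS AND EFFECTIVE VARIANCE

Each independent object has an input $H$, an unobserved target $Y$ and $J$ log readings:

$$Y=e^T\in(0,1),\qquad Z_j=T+\eta_j,\qquad |\eta_j|\le b,\qquad \mathbb E\eta_j^2=v_j>0. \tag{1}$$

The radius and variances are known, and known reader biases have been removed.

**The assumptions.** An edge of a declared graph $\Gamma$ joins readers that may be correlated. Write $i\perp j$ for distinct nonadjacent readers. For unknown constants $G_j$, assume

$$\mathbb E[\eta_j\mid T,H]=0,\qquad \mathbb E[\eta_i\eta_j\mid T,H]=0\ \ (i\perp j),\qquad \mathbb E[e^{\eta_j}\mid T,H]=G_j. \tag{2}$$

The edgeless graph gives the assumptions of Anonymous (2027).

**The effective variance.** Define

$$\sigma^2=\min\Big\{\sum_jv_jM_{jj}:\ M\succeq0,\ \ \mathbf 1^\top M\mathbf 1=1,\ \ M_{ij}=0\text{ on edges}\Big\}. \tag{3}$$

Its semidefinite dual is

$$\sigma^2=\max\big\{s:\ \Sigma\succeq s\mathbf 1\mathbf 1^\top,\ \ \Sigma_{jj}=v_j,\ \ \Sigma_{ij}=0\text{ for }i\perp j\big\}. \tag{4}$$

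Both programs are strictly feasible, so their values agree and are attained. Also $0<\sigma^2\le\min_jv_j$.

After rescaling, (3) is the standard program for the Lovász number with vertex weights $1/v_j$, whose value is $1/\sigma^2$ (Grötschel et al., 1988). With a common variance $v$, we have $\sigma^2=v/\vartheta(\Gamma)$. The number $\vartheta(\Gamma)$ is at least the independence number $\alpha(\Gamma)$, and it equals $J$ for the edgeless graph.

**A running example.** Place five equally precise readers on a cycle and allow neighbors to be correlated. No three are guaranteed to be pairwise uncorrelated, so the earlier theorem covers no subpanel. Here $\vartheta=\sqrt5$ (Lovász, 1979).

## 3 THE LOVÁSZ NUMBER DETERMINES RESOLUTION

Fix the input law $\nu$ and candidates $f=m-w/2$ and $g=m+w/2$. Require $0<m_-\le m(H)\le m_+<1$ and $0<w\le2\min\{m,1-m\}$. With $R(f)=\mathbb E(Y-f)^2$ and $K=\mathbb E[wm]$,

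$$\Delta=R(f)-R(g)=2\{\mathbb E[wY]-K\}. \tag{5}$$

Put $b_0=\min\{1,\log(1/m_+)\}$.

**The interfaces.** The class $\mathcal C_2$ consists of all worlds satisfying (1)–(2). It can be supplemented in three ways.

- The *marginal cap* supplies $|\mathbb E\eta_j^3|\le\kappa$ for every reader. Here we set $v_\circ=\min_jv_j$.
- *Signed closure*, available when $J\ge3$, supplies $|\mathbb EW-\mathbb E\eta_i^3|\le\kappa$ for one declared triple, where $W=(Z_i-Z_j)^2(Z_i-Z_k)$. Here we set $v_\circ=v_i$.
- *Exact transport* supplies the constants $G_j$.

A population rule sees the entire law of $(H,Z)$ and the supplied information. Let $\rho^\Delta$ be the infimum of the thresholds $r$ for which some population rule never chooses the worse candidate and commits whenever $|\Delta|>r$. Let $\mathcal V^{\rm pop}$ be the minimax expected regret when a choice is compulsory. Let $\mathcal V_n$ be that regret when the rule sees $n$ objects, each measured by all readers. Rules may randomize.

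**Theorem 1 (The frontier on every graph).** *Fix $\tau\in(0,1)$. The following orders hold for every $J\ge1$, graph $\Gamma$, radius $0<b\le b_0$, variances $0<v_j\le\tau b^2$, cap $\kappa\ge0$ and $n\ge1$. The implied constants depend only on $(\nu,m,w,\tau)$.*

| Information | $\rho^\Delta$ and $\mathcal V^{\rm pop}$ | $\mathcal V_n$ |
|---|---|---|
| Second order | $\Theta(b\sigma^2)$ | $\Theta(b\sigma^2+n^{-1/2})$ |
| Marginal cap or signed closure | $\Theta(\min\{b\sigma^2,\ \kappa+b^2\sigma\sqrt{v_\circ}\})$ | $\Theta(\min\{b\sigma^2,\ \kappa+b^2\sigma\sqrt{v_\circ}\}+n^{-1/2})$ |
| Exact transport | $0$ | $\Theta(n^{-1/2})$ |

For $v_j=\tau b^2$, the two structural orders are

$$\frac{b^3}{\vartheta(\Gamma)}\qquad\text{and}\qquad \min\Big\{\frac{b^3}{\vartheta(\Gamma)},\ \kappa+\frac{b^4}{\sqrt{\vartheta(\Gamma)}}\Big\}.$$

Once $\vartheta(\Gamma)\ge b^{-2}$, even a zero third-order cap improves the floor by at most a constant factor.

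### 3.1 A rare shared error survives averaging

The lower bound uses a shared error that has size of order $b$ and occurs with probability $\sigma^2/b^2$. Its variance is of order $\sigma^2$ and its third moment is of order $b\sigma^2$. Exchanging it with an oppositely skewed target component reverses the winner and preserves all readings.

The shared error creates positive covariance between nonadjacent readers, which must be cancelled exactly. Program (4) gives a covariance matrix that does so. We round that matrix to bounded variables, losing only an absolute constant on any graph.

A third-order cap would expose the skew. To conceal it, we let individual error variances depend on a second hidden component while keeping exponential means fixed. This cancels a third moment of order $b^2\sigma\sqrt{v_\circ}$. Appendix A gives the construction.

### 3.2 The Lovász number appears exactly

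An order bound leaves room for any graph parameter within a constant factor of theta. In a natural subclass, theta itself is the answer.

**Theorem 2 (An exact limit).** *Fix $\Gamma$ and $0<b\le b_0$. Restrict $\mathcal C_2$ to error vectors independent of $(T,H)$, with dependence among readers still allowed. Then*

$$\rho^\Delta\le4K\,\frac{\sinh b-b}{b^2}\,\sigma^2, \tag{6}$$

*and the ratio of the two sides tends to one as $\max_jv_j\to0$.*

With equal variances, the limiting ratio of one reader's floor to the panel's floor is therefore $\vartheta(\Gamma)$. For the five-cycle it is $\sqrt5$. Appendix B contains the proof.

### 3.3 Observed covariances cannot replace the graph

The marginal error covariance is identified by

$$\mathbb E\eta_i\eta_j=\{v_i+v_j-\mathbb E(Z_i-Z_j)^2\}/2. \tag{7}$$

It is tempting to read the graph from its zeros. However, (2) concerns conditional covariances, and the distinction changes the floor.

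**Theorem 3 (An undisclosed graph).** *Let $v_j=\tau b^2$ and $0<b\le b_0$, and take integers $k\ge2$ and $J\ge2k$. Over the union of the classes $\mathcal C_2$ for all graphs with $\vartheta(\Gamma)\ge k$, with the graph withheld from the rule,*

$$\rho^\Delta,\ \mathcal V^{\rm pop}=\Theta\big(\min\{b^2/k,\ b^3/\sqrt k\}\big).$$

*The constants depend only on $(\nu,m,w,\tau)$.*

Declaring the graph is thus worth a factor of order $\min\{\sqrt k,1/b\}$. In the example of Appendix C, each of two groups of $k$ readers has a diagonal marginal covariance matrix. One group is also conditionally uncorrelated, but the observation law does not say which.

## 4 FROM THE GRAPH TO CERTIFIED MODEL DECISIONS

### 4.1 One matrix supplies nonnegative weights

Let $M$ solve (3), and put $p_j=v_jM_{jj}/\sigma^2$. Then $p$ is a probability vector. The first identity below is the usual optimality condition for the theta program.

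**Lemma 4 (Reader weights).** *We have $M\mathbf 1=p$ and $pp^\top\preceq M\preceq\operatorname{diag}(p)$. Under (1)–(2), $\mathbb E[\eta^\top M\eta]=\sigma^2$, and every $x\in\mathbb R^J$ satisfies*

$$\mathbb E\Big(\sum_jp_jx_j\eta_j\Big)^2\le\sigma^2\sum_jp_jx_j^2. \tag{8}$$

*Proof.* The matrix $\operatorname{diag}(x)M\operatorname{diag}(x)$ is positive semidefinite and vanishes on edges. Homogeneity in (3) gives $\sum_jv_jM_{jj}x_j^2\ge\sigma^2x^\top Mx$. Hence $\operatorname{diag}(p)-M\succeq0$. This quadratic form vanishes at $\mathbf 1$, so $M\mathbf 1=p$.

Cauchy–Schwarz now gives $(p^\top y)^2=(\mathbf 1^\top My)^2\le y^\top My$. Apply this to $y_j=x_j\eta_j$. Every off-diagonal term has zero expectation, because either $M_{ij}=0$ or $i\perp j$. The diagonal terms give both remaining claims. □

### 4.2 Uncorrelated pairs correct the averaged reading

A geometric mean of readings need not have a constant conditional multiplier, since the covariances on edges may vary with the target. The off-diagonal part of $M$ corrects this to second order.

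If $\sigma^2\le\min_jv_j/2$, then $\operatorname{tr}M=\sum_jp_j\sigma^2/v_j\le1/2$. Define

$$Q=\frac{M-\operatorname{diag}(M)}{1-\operatorname{tr}M},\qquad q=Q\mathbf 1,\qquad D=Z-(q^\top Z)\mathbf 1,\qquad \widetilde Y=e^{q^\top Z}\Big(1+\tfrac12D^\top QD\Big). \tag{9}$$

Otherwise, take a reader $j$ of least variance and set $\widetilde Y=e^{Z_j}/(1+v_j/2)$.

**Theorem 5 (A corrected label and simultaneous certificates).** *Under (1)–(2) with $b\le1$, we have $0\le\widetilde Y\le2e^b$ and*

$$\mathbb E\big|\mathbb E[\widetilde Y\mid T,H]-Y\big|\le3e^b\,b\sigma^2. \tag{10}$$

*Let $\mathcal F$ be a fixed finite pool of $[0,1]$-valued predictors, and let $P_n$ average over $n$ objects. With probability at least $1-\gamma$, all $f,g\in\mathcal F$ satisfy*

$$R(f)-R(g)\le P_n\big[(g-f)(2\widetilde Y-f-g)\big]+\|f-g\|_\infty\bigg\{6e^bb\sigma^2+11\sqrt{\frac{2\log(|\mathcal F|^2/\gamma)}n}\bigg\}.$$

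These bounds can serve as the comparison matrix in the selection, tolerance and improvement tests of Anonymous (2027). By Theorem 1, no other label has a uniformly smaller order of bias when $v_j\le\tau b^2$ and $b\le b_0$.

## 5 EXAMPLES: SHOULD CORRELATED READERS BE DISCARDED?

Take $v_j=\tau b^2$ and second-order information. One way to restore the earlier assumptions is to retain a largest independent set of $\Gamma$. Every world on that subpanel extends to the full panel by adding independent errors. Its floor is therefore $\Theta(b^3/\alpha(\Gamma))$, and pruning costs a factor of order $\vartheta(\Gamma)/\alpha(\Gamma)$. Known graph estimates show how large this can be.

**Separate families.** If $\Gamma$ is a disjoint union of $k$ cliques, then $\alpha=\vartheta=k$. One reader from each family attains the optimal order.

**No uncorrelated triple.** Among $J$-vertex graphs with $\alpha\le2$, the largest theta is $\Theta(J^{1/3})$ (Alon, 1994). Such a panel can have floor $\Theta(b^3J^{-1/3})$, while every pruned panel has floor $\Theta(b^3)$.

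**Random overlap.** If edges appear independently with probability $1/2$, then $\vartheta=\Theta(\sqrt J)$ with high probability (Juhász, 1982), whereas $\alpha=\Theta(\log J)$. Pruning costs a factor of order $\sqrt J/\log J$.

**The extreme case.** Feige (1997) gives an infinite family with $\vartheta/\alpha\ge J/2^{O(\sqrt{\log J})}$. On these graphs the full panel has floor $b^3J^{-1+o(1)}$, and pruning costs $J^{1-o(1)}$.

## 6 CONCLUSION

For a declared pattern of correlation, the weighted Lovász number governs how far a panel can lower the validation floor. One side of its semidefinite program constructs a corrected label, and the other constructs indistinguishable worlds with opposite winners. The results assume known biases and variances, a common support radius and variances bounded away from the support limit. The graph is also an assumption, and Theorem 3 shows that unlimited readings cannot in general substitute for it.

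## REPRODUCIBILITY STATEMENT

All results are analytic. The appendices prove the four theorems, and Section 5 additionally uses the graph estimates cited there.

## A COMPLETE PROOF OF THE FRONTIER ON EVERY GRAPH

Throughout the appendices, $c,C>0$ depend only on $(\nu,m,w,\tau)$. We use two reductions.

First, suppose an observable functional $\widetilde\Delta$ satisfies $|\widetilde\Delta-\Delta|\le\epsilon$ in every world. Choosing by its sign gives $\mathcal V^{\rm pop}\le\epsilon$. Committing only when $|\widetilde\Delta|>\epsilon$ gives $\rho^\Delta\le2\epsilon$. Likewise, the worst-case mean absolute error of any sample estimate of $\Delta$ bounds $\mathcal V_n$.

Second, suppose two worlds have the same observation law and supplied information, with $\Delta_-<0<\Delta_+$. A zero-error rule must abstain on both, so $\rho^\Delta\ge\max|\Delta_\pm|$. A compulsory rule's two error probabilities sum to one, so $\mathcal V^{\rm pop},\mathcal V_n\ge\min|\Delta_\pm|/2$.

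### A.1 The corrected label and the upper bounds

*Proof of Theorem 5.* First suppose $\sigma^2\le\min_jv_j/2$. Lemma 4 gives

$$q_j=p_jx_j,\qquad x_j=\frac{1-\sigma^2/v_j}{1-\operatorname{tr}M}\in[0,2],\qquad \sum_jq_j=1.$$

Put $\bar\eta=q^\top\eta$ and $\Omega=\eta^\top Q\eta$. Then $|\bar\eta|\le b$, and (8) gives $\mathbb E\bar\eta^2\le2\sigma^2$.

The matrix $Q$ is supported on pairs $i\perp j$, so $\mathbb E[\Omega\mid T,H]=0$. Both $\eta^\top M\eta$ and $\sum_jM_{jj}\eta_j^2$ are nonnegative with mean $\sigma^2$. They are bounded by $b^2$ and $b^2\operatorname{tr}M$, respectively. Thus

$$\mathbb E|\Omega|\le4\sigma^2,\qquad -b^2\le\Omega\le2b^2.$$

Since $D=\eta-\bar\eta\mathbf 1$, we have $D^\top QD=\Omega-\bar\eta^2$. This gives the asserted range of $\widetilde Y$ and the identity

$$\widetilde Y/Y=1+\bar\eta+\Omega/2+h(\bar\eta)+(e^{\bar\eta}-1)\Omega/2,\qquad h(x)=e^x(1-x^2/2)-1-x.$$

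The terms $\bar\eta$ and $\Omega/2$ have conditional mean zero. We have $h(0)=h'(0)=0$ and $h''(x)=-e^x(2x+x^2/2)$, so $|h(x)|\le e^b|x|^3/2$ on $[-b,b]$. The last two terms therefore have mean absolute values at most $e^bb\sigma^2$ and $2e^bb\sigma^2$. As $Y<1$, this proves (10).

In the other case, the chosen reader has $v_j<2\sigma^2$. Taylor's formula gives $|G_j-1-v_j/2|\le e^bbv_j/6$, which again proves (10).

Finally, $R(f)-R(g)=\mathbb E[(g-f)(2Y-f-g)]$ and $|2\widetilde Y-f-g|<11$. The certificate follows from (10), Hoeffding's inequality and a union bound over ordered pairs. □

Substituting $\widetilde Y$ into (5) proves the second-order upper bounds in Theorem 1. These also apply under either third-order interface.

**Using the cap.** Let $i$ be the reader that defines $v_\circ$. Write $r_4(x)=e^x-\sum_{l=0}^3x^l/l!$ and $\widehat\eta_i=Z_i-p^\top Z=\eta_i-p^\top\eta$. On $[-2b,2b]$, $|r_4'(x)|\le Cb^2|x|$. By (8), Cauchy–Schwarz and $\sigma^2\le v_\circ$,

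$$\mathbb E|r_4(\widehat\eta_i)-r_4(\eta_i)|\le Cb^2\,\mathbb E\big[(|\eta_i|+|p^\top\eta|)\,|p^\top\eta|\big]\le Cb^2\sigma\sqrt{v_\circ}.$$

Consider the bounded observable $O=1+v_i/2+W/6+r_4(\widehat\eta_i)$, omitting $W$ under the marginal interface. It satisfies

$$|\mathbb EO-G_i|\le\kappa/6+Cb^2\sigma\sqrt{v_\circ}.$$

We have $G_i\ge1$ and $\mathbb E[wY]=\mathbb E[we^{Z_i}]/G_i$. Replacing $G_i$ by $\max\{1,\mathbb EO\}$ therefore estimates $\Delta$ within $C(\kappa+b^2\sigma\sqrt{v_\circ})$. Under exact transport, the ratio has no error. Replacing expectations by sample means adds $O(n^{-1/2})$ in each case.

### A.2 Bounded variables cancel the shared covariance

**Lemma 6 (Exact rounding).** *There is a random $\xi\in\{-1,1\}^J$, distributed as $-\xi$, such that*

$$\mathbb E\xi_i\xi_j=-\frac{\sigma^2}{2\sqrt{v_iv_j}}\qquad(i\perp j).$$

*Proof.* Let $\Sigma$ solve (4). Put $x_j=\sigma/\sqrt{v_j}\le1$ and $B_{ij}=(\Sigma_{ij}-\sigma^2)/\sqrt{v_iv_j}$. Both $B$ and $xx^\top$ are positive semidefinite with diagonal at most one. For $i\perp j$, $B_{ij}=-x_ix_j$.

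Let $B_l=B$ for even $l$ and $B_l=xx^\top$ for odd $l$. Using entrywise powers, define

$$E=\sum_{l\ge0}\frac{(\pi/4)^{2l+1}}{(2l+1)!}\,B_l^{\circ(2l+1)}.$$

The Schur product theorem gives $E\succeq0$. Its diagonal is at most $\sinh(\pi/4)<1$, and $E_{ij}=-\sin(\pi x_ix_j/4)$ for $i\perp j$.

Raise the diagonal to one, and take the signs of a centered Gaussian vector with this covariance. The Gaussian sign identity gives $\mathbb E\xi_i\xi_j=(2/\pi)\arcsin E_{ij}=-x_ix_j/2$ for $i\perp j$. □

### A.3 One pair of worlds gives the structural lower bounds

Call all readers *capped* under the marginal interface, and only reader $i$ capped under signed closure. For $\mathcal C_2$, use the marginal construction with $\kappa=\infty$. Set

$$a=(1-\sqrt\tau)/6,\qquad \beta=ab,\qquad \delta=\beta\sigma/\sqrt{v_\circ}\le\beta.$$

**A rare skew component.** Let $U$ equal $-1/2$ or $1$ with probabilities $2/3$ and $1/3$. Its first three moments are $0,1/2,1/4$, and all higher odd moments are positive.

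With probability $\sigma^2/b^2$, let $A_+$ be $\beta U$ times an independent sign of mean $t\in[0,1]$. Otherwise let $A_+=0$. Then

$$\mathbb EA_+=0,\qquad \mathbb EA_+^2=\frac{a^2\sigma^2}2,\qquad s:=\mathbb EA_+^3=\frac{ta^3b\sigma^2}4,\qquad \mathbb E\sinh A_+\ge\frac s6. \tag{11}$$

Let $A_-$ be an independent copy of $-A_+$.

**Changing variance at a fixed exponential mean.** Write

$$(z-1)^2(e^\beta-z)=\sum_{l=0}^3c_lz^l,$$

so $|c_l|\le7$. For $|r|\le1$, let $\Pi_r$ put mass $1/4+rc_l/28$ at $(l-3/2)\beta$.

The double root at one shows that $\Pi_r$ is a centered probability law. The root at $e^\beta$ shows that its exponential mean does not depend on $r$. Differentiating twice at one gives its variance,

$$\tfrac54\beta^2+\tfrac r{14}\beta^2(e^\beta-1). \tag{12}$$

**The two worlds.** Take fair signs $S,S'$, a Bernoulli variable $I$ with mean $v_\circ/b^2$, and $\varepsilon_j=a\sqrt{3v_j}\,\xi_j$. Let the $N_j$ be scaled fair signs. The objects $H,A_+,A_-,S,S',I,\xi,N_1,\dots,N_J$ are independent.

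In world $\omega\in\{+1,-1\}$, conditionally on these objects, draw the $F_j$ independently from $\Pi_{\omega u(S'-S)/2}$ for capped readers. Set $F_j=0$ for the others. The parameter $u\in[0,1]$ is chosen below. Define

$$\begin{aligned}
T&=\log\frac{m(H)}{\cosh\delta\;\mathbb E\cosh A_+}+A_\omega+\delta S,\\
\eta_j&=A_{-\omega}+I(\delta S'+F_j)+\varepsilon_j+N_j.
\end{aligned} \tag{13}$$

The readings contain $A_+$ and $A_-$ only through their sum. On $I=0$, the $F_j$ do not appear. On $I=1$, exchanging $S$ and $S'$ preserves their sum and reverses the parameter of $\Pi$. Hence the complete law of $(H,Z)$ is the same in both worlds.

**Admissibility.** Marginally, each capped $F_j$ has the symmetric law $\Pi_0$. In either world, the variance of $\eta_j-N_j$ is the same and is at most

$$\tfrac32a^2\sigma^2+\tfrac54a^2v_j+3a^2v_j<v_j.$$

Choose the scale of $N_j$ to make the total variance $v_j$. Then $|\eta_j|\le(6a+\sqrt\tau)b=b$. Also $T\le\log m_++2\beta<0$.

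Now condition on $(H,A_\omega,S)$, which determines $(T,H)$. Every error is centered. The shared part $A_{-\omega}+\delta IS'$ has variance $3a^2\sigma^2/2$, and Lemma 6 gives $\mathbb E\varepsilon_i\varepsilon_j=-3a^2\sigma^2/2$ for $i\perp j$. The $F_j$ and $N_j$ contribute no cross moments. Finally, the conditional exponential mean is constant because that of $\Pi_r$ is constant. Thus (2) holds.

**The caps.** For a capped reader, (12) and $\mathbb E[S'(S'-S)/2]=1/2$ give

$$\mathbb E\eta_j^3=-\omega s+3\delta\,\mathbb E[IS'F_j^2]=\omega(us_0-s),$$

where

$$s_0=\frac3{28}\,\frac{v_\circ}{b^2}\,\delta\beta^2(e^\beta-1)\ge\frac3{28}a^4b^2\sigma\sqrt{v_\circ}.$$

Choose $t$ and $u$ so that

$$s=\min\{a^3b\sigma^2/4,\ \kappa+s_0\},\qquad u=\min\{1,s/s_0\}.$$

Then $|\mathbb E\eta_j^3|\le\kappa$ for every capped reader.

Under signed closure, reader differences involve only the symmetric variable $IF_i$ and the independent, centrally symmetric vector $\varepsilon+N$. Therefore $\mathbb EW=0$, and the closure cap also holds.

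**The gap.** Equations (5), (11) and (13) give

$$\Delta_\omega=2K\omega\,\frac{\mathbb E\sinh A_+}{\mathbb E\cosh A_+},\qquad |\Delta_\omega|\ge\frac{Ks}6\ge c\min\{b\sigma^2,\ \kappa+b^2\sigma\sqrt{v_\circ}\}.$$

The second reduction proves all structural lower bounds.

### A.4 The sampling term

The test of Anonymous (2027, Appendix A.4) works on every graph. Take independent symmetric errors $\pm\sqrt{v_j}$ and $Y=m(H)+r_0S$, where $r_0=\min\{m_-,1-m_+\}/2$. Let the independent sign $S$ have mean $\pm\epsilon$ in the two worlds, with $\epsilon=1/(4\sqrt n)$.

Both worlds satisfy every cap and have the same $G_j$. Their gaps are $\pm2r_0\epsilon\,\mathbb Ew$. By data processing, their $n$-object Kullback–Leibler divergence is at most

$$n\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac14.$$

Pinsker's inequality gives $\mathcal V_n\ge cn^{-1/2}$. The larger of this and the structural bound is at least half their sum, which completes Theorem 1. □

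## B PROOF OF THE EXACT LIMIT

Let $\varphi(x)=(e^x-1-x)/x^2=\int_0^1(1-t)e^{tx}\,dt$. This function is positive and increasing, and $\varphi(b)-\varphi(-b)=2(\sinh b-b)/b^2$.

**Upper bound.** The variance $s=\mathbb E(p^\top\eta)^2\le\sigma^2$ is identified by (7). Since $p^\top\eta$ is centered and bounded by $b$,

$$g_-:=1+s\varphi(-b)\le\mathbb Ee^{p^\top\eta}\le1+s\varphi(b)=:g_+.$$

Independence from $(T,H)$ gives $\mathbb E[we^{p^\top Z}]=\mathbb E[wY]\,\mathbb Ee^{p^\top\eta}$. We therefore obtain an interval for $\mathbb E[wY]$ with endpoint ratio $g_+/g_-$. Commit unless this interval contains $K$. On abstention,

$$|\Delta|\le2K(g_+/g_--1)\le2K\sigma^2\{\varphi(b)-\varphi(-b)\},$$

which is (6).

**Lower bound.** For $\Sigma$ solving (4), factor $\Sigma-\sigma^2\mathbf 1\mathbf 1^\top=BB^\top$ with $B$ square. Let $\varepsilon$ be $B$ times a vector of independent fair signs. Then $|\varepsilon_j|\le\sqrt{Jv_j}$.

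Put $b'=b-\sqrt{J\max_jv_j}$, which exceeds $\sigma$ for small enough variances. Let $A_+$ be centered on $\{b',-\sigma^2/b'\}$, so its variance is $\sigma^2$. Let $A_-$ be an independent copy of $-A_+$. With all components independent, set

$$T=\log\frac{(1-\epsilon)m(H)}{\mathbb Ee^{A_-}}+A_\omega,\qquad \eta=A_{-\omega}\mathbf 1+\varepsilon.$$

Both worlds have $T<0$, errors bounded by $b$ and error covariance $\Sigma$. Their observations coincide. Their gaps are $-2K\epsilon$ and $2K\{(1-\epsilon)\mathbb Ee^{A_+}/\mathbb Ee^{A_-}-1\}$. Letting $\epsilon\downarrow0$ yields

$$\rho^\Delta\ge2K\{\mathbb Ee^{A_+}/\mathbb Ee^{A_-}-1\}.$$

As the variances vanish, $b'\to b$, and the atom at $b'$ carries a fraction tending to one of $\mathbb EA_+^2$. Hence $\mathbb Ee^{A_\pm}=1+\sigma^2\{\varphi(\pm b)+o(1)\}$. This matches (6). □

## C PROOF OF THE UNDISCLOSED-GRAPH FRONTIER

Write $v=\tau b^2$.

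### C.1 The upper bound uses only marginal covariances

Using (7), choose a probability vector $p$ minimizing $\mathbb E(p^\top\eta)^2$. Lemma 4 for the true graph bounds the minimum by $v/k$. Conditional centering gives

$$|\mathbb E[we^{p^\top Z}]-\mathbb E[wY]|\le Cb^2/k.$$

Alternatively, put $r_3(x)=e^x-1-x-x^2/2$. Its derivative is $O(b^2)$ on $[-2b,2b]$, so

$$\big|1+v/2+\mathbb Er_3(Z_1-p^\top Z)-G_1\big|\le Cb^2\,\mathbb E|p^\top\eta|\le Cb^3/\sqrt k.$$

The ratio estimate of Appendix A.1 has the same order of error. Use whichever estimate has the smaller bound.

### C.2 Two groups support opposite conclusions

Keep $a=(1-\sqrt\tau)/6$, and set $\delta=a\sqrt{v/k}$ and $L=\lfloor b_0/(2\delta)\rfloor$. Then $L\ge3$ and $b_0/3\le L\delta\le b_0/2$. All variables below are independent of $H$.

**Two decompositions of one lattice variable.** Let $\mu$ be the uniform probability mass function on $\mathcal I=\{-L,\dots,L\}$, extended by zero. Put $\phi(i)=\mu(i)\operatorname{sgn}(i)\mathbf 1\{|i|<L\}$, and let $\nabla^2$ denote the centered second difference. For $0<\lambda\le1/32$, define

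$$\mu_\omega=\mu-\tfrac12\omega\lambda\nabla^2\phi,\qquad u_\omega=\mu/8+\omega\lambda\phi.$$

In world $\omega$, give $(U,V)$ the masses

$$P_\omega(i,i\pm1)=u_\omega(i)/2,\qquad P_\omega(i,i)=\mu_\omega(i)-u_\omega(i)\qquad(i\in\mathcal I).$$

Since $|\nabla^2\phi|\le4\mu$, each mass is at least $c\delta$. The conditional jump probability $\varpi_\omega=u_\omega/\mu_\omega$ equals $1/8+O(\lambda)$ and is at most $1/4$.

The law of $V$ is $\mu_\omega+\nabla^2u_\omega/2=\mu+\nabla^2\mu/16$, which does not depend on $\omega$. In both worlds, $\mathbb E[V-U\mid U]=0$ and $\mathbb E(V-U)^2=1/8$.

**Restoring constant exponential means.** Put $v'=v-a^2v-\delta^2/8\ge v/2$. Given a sign $S$ specified next, let the $N_j$ be independent fair signs multiplied by $\sqrt{v'(1+aS)}$. Then

$$\mathbb E[e^{N_j}\mid S]=g_0(1+\gamma S)$$

for constants $g_0>0$ and $\gamma\ge cb^2$.

Let $\Lambda_\omega=\mathbb Ee^{\delta V}/\mathbb E_\omega e^{\delta U}$, and define

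$$d_i=\mu_\omega(i)e^{\delta i}\{\Lambda_\omega-1-\varpi_\omega(i)(\cosh\delta-1)\},\qquad \Phi_i=\sum_{l=-L}^{i}d_l.$$

The number $\Lambda_\omega$ is the average of $1+\varpi_\omega(i)(\cosh\delta-1)$ under weights proportional to $\mu_\omega(i)e^{\delta i}$. Hence $\Phi_{-L-1}=\Phi_L=0$ and $|\Phi_i|\le C\lambda\delta^2$.

Specify $r_\omega(i,l)=\mathbb E_\omega[S\mid U=i,V=l]$ by

$$\gamma P_\omega(i,l)e^{\delta l}r_\omega(i,l)=
\begin{cases}\Phi_i,&l=i,\\-\Phi_{i-1},&l=i-1,\\0,&l=i+1.\end{cases} \tag{14}$$

Then $|r_\omega|\le C\lambda\delta/b^2$. Taking $\lambda=c\min\{1,b^2/\delta\}$ with $c$ small makes these valid conditional means.

Each column of (14) sums to zero. Thus $S$ is fair given $V$, and $(V,S)$ has the same law in both worlds. Row $i$ sums to $d_i$, which gives

$$\mathbb E_\omega[e^{\delta(V-U)}(1+\gamma S)\mid U]=\Lambda_\omega. \tag{15}$$

**Making one group uncorrelated in each world.** For each $\omega$, solve

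$$\mathbb E_\omega[h_\omega(V)\mid U=i]=\delta^2\varpi_\omega(i)\qquad(i\in\mathcal I),$$

with $h_\omega=0$ outside $\mathcal I$. This linear system differs from the identity by at most $1/2$ in the supremum operator norm. It therefore has a solution with $\|h_\omega\|_\infty\le\delta^2=a^2v/k$.

Split $2k$ readers into groups $\mathcal J_+$ and $\mathcal J_-$ of size $k$. Given $V$, independently of everything else, draw fair signs $\xi_j$ on group $\mathcal J_\pm$ with common pair correlation $-h_\pm(V)/(a^2v)$. Use the same conditional laws in both worlds.

Such signs exist. A randomly permuted and randomly negated sign vector that is as balanced as possible has pair correlation at most $-1/k$. Mixing it with a common fair sign attains every correlation in $[-1/k,1]$.

Now set

$$T=\log\frac{m(H)}{\sum_i\mu(i)e^{\delta i}}+\delta U,\qquad \eta_j=\delta(V-U)+a\sqrt v\,\xi_j+N_j.$$

Any remaining readers copy reader one.

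We have $T<0$ and $|\eta_j|\le(1+3a)\sqrt v\le b$. The errors have variance $v$ and conditional mean zero. By (15), their conditional exponential mean is the constant $g_0\Lambda_\omega\cosh(a\sqrt v)$. For distinct $j,l\in\mathcal J_\omega$,

$$\mathbb E_\omega[\eta_j\eta_l\mid T,H]=\delta^2\varpi_\omega(U)-\mathbb E_\omega[h_\omega(V)\mid U]=0.$$

World $\omega$ is therefore admissible for the graph whose only nonadjacent pairs lie within $\mathcal J_\omega$. That graph has $\vartheta\ge k$. The observation laws agree because the readings are generated from $(H,V,S)$ by the same kernel.

**The gap.** Summation by parts gives

$$\mathbb E_\omega e^{\delta U}=\sum_i\mu(i)e^{\delta i}-\omega\lambda(\cosh\delta-1)\sum_i\phi(i)e^{\delta i}.$$

The last sum equals $\frac2{2L+1}\sum_{i=1}^{L-1}\sinh(\delta i)$, which is at least $c$. By (5), the two risk differences are opposite and have magnitude at least

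$$c\lambda\delta^2\ge c\min\{b^2/k,\ b^3/\sqrt k\}.$$

The second reduction of Appendix A completes Theorem 3. □
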